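# The Optimal Regret Curve under Base Rate Neglect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Wang and Wang studied robust aggregation of two conditionally independent forecasts whose authors incorporate the base rate to degree $\lambda\in[0,1]$. They proved that each fixed aggregator has a single-troughed regret curve, gave a V-shaped lower bound, and conjectured that the optimal regret is V-shaped. We prove the conjecture by determining the optimal regret exactly: it equals their lower bound at every $\lambda$.

Our formula holds for any number of experts with individual degrees whose sum $\Lambda$ is at most $3$, and it depends on $\Lambda$ alone. It therefore gives the entire curve for three experts as well. For every number of experts $n\ge2$, we prove that the optimal regret of monotone aggregators is V-shaped with its trough at $\lambda=1/n$. For $\Lambda\ge3$, the optimal regret is $\frac14-\Theta(\ln\Lambda/\Lambda)$.

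## 1 Introduction

Omar is responsible for a bridge. Three inspectors examine it with unrelated instruments, and each puts the chance of a hidden crack at 50%. What should he conclude?

Suppose the inspectors are Bayesian. If 10% of such bridges are cracked, each inspector has seen alarming evidence, and the right answer is about 99%. If 90% are cracked, it is about 1%. Suppose instead that they ignore the base rate. Then their reports carry no evidence, and the answer is the base rate itself. In both cases Omar needs a number he does not have. But if each inspector uses one third of the prior log-odds, the answer is 50% whatever the base rate is. We ask how much Omar must lose as the inspectors move away from this balance.

**The Base Rate Neglect Model.** We use the model of Benjamin, Bodoh-Creed and Rabin [3], with a separate degree $\lambda_i\in[0,1]$ for each expert. Given the prior $\mu=\Pr[\omega=1]$ and her signal $s_i$, expert $i$ reports

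$$x_i=\frac{\mu^{\lambda_i}\Pr[s_i\mid\omega=1]}{\mu^{\lambda_i}\Pr[s_i\mid\omega=1]+(1-\mu)^{\lambda_i}\Pr[s_i\mid\omega=0]}.\tag{1}$$

We call $\Lambda=\sum_i\lambda_i$ the *total degree*.

**The V-shape Conjecture.** For two experts with a common degree $\lambda$, Kong, Wang and Wang [8] proved that the worst-case regret of any fixed aggregator is *single-troughed* in $\lambda$: it is monotone, or it falls and then rises. In the latter case the curve is *V-shaped*. They also gave a V-shaped lower bound $lb(\lambda)$ on the optimal regret, and conjectured that the optimal regret itself is V-shaped. Their first theorem does not imply this, since an infimum of single-troughed curves can have many troughs.

### 1.1 Summary of Results

**The Exact Optimal Regret.** For any number of experts with $\Lambda\le3$, the optimal regret is

$$V(\Lambda)=\sup_{t>0}v_{\Lambda-1}(t),\qquad v_k(t)=\frac{(1-e^{-kt})^2}{4(1+e^{t})(1+e^{-kt})}\tag{2}$$

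(Theorem 1). An optimal aggregator needs only $\Lambda$ and the sum of the reported log-odds. Knowing the individual degrees has no worst-case value.

For two experts with a common degree, $V(2\lambda)=lb(\lambda)$. This proves the conjecture and closes the gap left in [8]:

| $\lambda$ | 0.2 | 0.4 | 0.6 | 0.8 |
|---|---|---|---|---|
| Best numerical upper bound in [8] | 0.0438 | 0.0033 | 0.0022 | 0.0139 |
| Optimal regret $V(2\lambda)$ | 0.0430 | 0.0030 | 0.0019 | 0.0116 |

For three experts the curve is $V(3\lambda)$. It vanishes at $\lambda=1/3$ and ends at $V(3)\approx0.0445$.

**V-shape for Any Number of Experts.** Among monotone aggregators, the optimal regret is V-shaped for every $n\ge2$ (Theorem 2). The reason is a pointwise one. When the common degree moves toward $1/n$, any monotone aggregator can be replaced by another that is at least as accurate at every signal profile of every information structure.

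**Large Total Degree.** For $\Lambda\ge3$, the optimal regret is $\frac14-\Theta(\ln\Lambda/\Lambda)$, uniformly in the number of experts and their degrees (Theorem 3). In particular, (2) cannot be the optimal regret for all $\Lambda$.

### 1.2 Related Work

**Robust Aggregation.** Arieli, Babichenko and Smorodinsky [1] introduced the regret framework. For two conditionally independent Bayesian experts, they proved the lower bound $(5\sqrt5-11)/8\approx0.022542$, which is $V(2)$. Guo et al. [6] computed an aggregator with regret about $0.0226$. Chen, Peng and Tang [5] reached $0.022599$ by scaling the summed log-odds. Both upper bounds are evaluated numerically. Arieli et al. also showed that the regret for many Bayesian experts tends to $1/4$, and our Section 6 adapts their idea of a chain of confusable structures.

Our upper bound controls an expectation over posteriors by an affine majorant. This is the easy direction of concavification [2, 7].

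**Base Rate Neglect.** The closest work is [8]. Our matching lower bound is their construction, which builds on [1], written for unequal degrees. The new part of Theorem 1 is the upper bound. Exact aggregation at $\Lambda=1$ is an instance of the familiar splitting of a prior among machines in consensus Monte Carlo [9].

## 2 Problem Statement

The state $\omega\in\{0,1\}$ has prior $\mu\in(0,1)$. Each of $n$ experts observes a signal from a finite or countable set, and the signals are independent given $\omega$. Let $\Theta$ be the set of all such information structures.

A degree profile $\boldsymbol\lambda\in[0,1]^n$ turns the signals $\mathbf s$ into reports $\mathbf x(\mathbf s,\boldsymbol\lambda)$ by (1). An aggregator is a function $f:[0,1]^n\to[0,1]$. It is *monotone* if it is nondecreasing in each report.

Throughout, we write

$$\sigma(z)=\frac1{1+e^{-z}},\quad \operatorname{logit}=\sigma^{-1},\quad m=\operatorname{logit}\mu,\quad k=\Lambda-1,\quad Z=\sum_i\operatorname{logit}x_i .$$

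### 2.1 Aggregator Evaluation

The benchmark is the omniscient posterior $p=\Pr[\omega=1\mid\mathbf s]$. The regret of $f$ is its worst-case relative square loss,

$$R_{\boldsymbol\lambda}(f)=\sup_{\theta\in\Theta}\mathbb E_\theta\big[(f(\mathbf x)-\omega)^2-(p-\omega)^2\big]=\sup_{\theta\in\Theta}\mathbb E_\theta\big[(f(\mathbf x)-p)^2\big].$$

The second equality follows by conditioning on $\mathbf s$. Let $R^*(\boldsymbol\lambda)$ be the infimum of the regret over all aggregators, and $R^\uparrow(\boldsymbol\lambda)$ the infimum over monotone ones.

## 3 Warm Up: Counting the Base Rate

The reports together contain $\Lambda$ copies of the prior log-odds, while the posterior contains one. The following identity records this, as in [4, 8].

**Observation 1.** *If all reports lie in $(0,1)$, then $p=\sigma(Z-km)$. If some report is $0$ or $1$, then $p$ equals that report.*

*Proof.* Let $L_i$ be the log-likelihood ratio of $s_i$. Then $\operatorname{logit}x_i=\lambda_im+L_i$ and $\operatorname{logit}p=m+\sum_iL_i$. A report is $0$ or $1$ exactly when its signal rules out the other state. ∎

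We will therefore define our aggregators on $(0,1)^n$ and extend them by following any report of $0$ or $1$. Profiles containing both have probability zero, and there we output $1/2$. This extension preserves monotonicity and adds no relative loss.

**Observation 2 (Lower Bound, after [1, 8]).** *For every profile, $R^*(\boldsymbol\lambda)\ge V(\Lambda)$.*

*Proof.* Fix $t>0$. In the first structure the prior is $\sigma(-t)$. Expert $i$ sees signal $r$ with probability $1$ in state $1$ and with probability $e^{-\lambda_it}$ in state $0$; otherwise she sees $b$. The second structure exchanges the states.

In both structures, $r$ produces the report $1/2$, and all experts see $r$ with probability $\sigma(-t)(1+e^{-kt})$. The two posteriors on this event are $\sigma(kt)$ and $1-\sigma(kt)$. So every aggregator has relative loss at least

$$\sigma(-t)(1+e^{-kt})\big(\sigma(kt)-\tfrac12\big)^2=v_k(t)$$

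in one of them. ∎

## 4 The Exact Optimal Regret

**Theorem 1 (Optimal Regret).** *For any number of experts and any degree profile with $\Lambda\le3$,*

$$R^*(\boldsymbol\lambda)=R^\uparrow(\boldsymbol\lambda)=V(\Lambda).$$

*The optimum is attained by the monotone aggregator (4) below, which depends only on $Z$ and $\Lambda$.*

The idea is to give each candidate prior an allowance for squared error that is affine in the posterior. Posteriors average to the prior, so the expected allowance does not depend on the signals. Given the reports, each candidate prior then accepts an interval of forecasts. Closed intervals have a common point as soon as they meet in pairs, so we only need to compare two priors at a time.

*Proof of Theorem 1.* By Observation 2, only the upper bound is needed. Put $c=\sqrt{V(\Lambda)}$.

A *budget* for $m\in\mathbb R$ is an affine function $\ell_m:[0,1]\to[0,\infty)$ with $\ell_m(\sigma(m))=1$. A family of budgets is *compatible* if, for all $m<m'$ and $Z\in\mathbb R$,

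$$|p-p'|\le c\Big(\sqrt{\ell_m(p)}+\sqrt{\ell_{m'}(p')}\Big),\qquad p=\sigma(Z-km),\quad p'=\sigma(Z-km').\tag{3}$$

Given a compatible family, write $p_m=\sigma(Z-km)$ and define

$$F(Z)=\sup_{m\in\mathbb R}\ \max\Big\{0,\ p_m-c\sqrt{\ell_m(p_m)}\Big\}.\tag{4}$$

Then $F(Z)\in[0,1]$. For every $m$, we have $F(Z)\ge p_m-c\sqrt{\ell_m(p_m)}$ by definition, and $F(Z)\le p_m+c\sqrt{\ell_m(p_m)}$ by (3). Hence, in any structure with prior $\mu=\sigma(m)$,

$$\mathbb E\big[(F-p)^2\big]\le c^2\,\mathbb E[\ell_m(p)]=c^2\ell_m(\mu)=V(\Lambda).$$

The function $p\mapsto\max\{0,p-c\sqrt{\ell_m(p)}\}$ is convex, nonnegative, and zero at $p=0$. It is therefore nondecreasing, so $F$ is monotone.

It remains to find compatible budgets. For $k=0$ we have $p=p'$, and any family works. Otherwise we start from the following inequality, where $\mu=\sigma(m)$ and $\mu'=\sigma(m')$.

**Lemma 1 (Two Priors).** *With $m<m'$ and $p,p'$ as in (3),*

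$$|p-p'|\le c\left(\sqrt{\frac p\mu}+\sqrt{\frac{1-p'}{1-\mu'}}\right).$$

This suggests the budget $p/\mu$ for low priors and $(1-p)/(1-\mu)$ for high ones. These two suffice when the base rate is under-counted. When it is over-counted, we use a third form for priors near $1/2$.

**Lemma 2 (Under-counting).** *For $-1\le k<0$, the following budgets are compatible:*

$$\ell_m(p)=\begin{cases}p/\mu,&m\le0,\\(1-p)/(1-\mu),&m>0.\end{cases}$$

**Lemma 3 (Over-counting).** *For $0<k\le2$, the following functions are compatible budgets:*

$$\ell_m(p)=\begin{cases}p/\mu,&m\le-0.47,\\1+5.5\,m(\mu-p),&|m|<0.47,\\(1-p)/(1-\mu),&m\ge0.47.\end{cases}$$

The three lemmas are proved in Appendices A–C. Together they cover $0\le\Lambda\le3$. ∎

**Corollary 1 (V-shape of the Optimal Regret).** *For $n\in\{2,3\}$ experts with a common degree $\lambda$, the optimal regret is $V(n\lambda)$. It decreases strictly from $1/4$ to $0$ on $[0,1/n]$ and increases strictly on $[1/n,1]$. For $n=2$ it equals $lb(\lambda)$.*

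*Proof.* The bound $lb(\lambda)$ of [8] is (2) with $\Lambda=2\lambda$, written in the parameter $\gamma=\sigma(-t)$.

The shape of $V$ follows as in [8]. The function $(1-y)^2/(1+y)$ increases strictly as $y>0$ moves away from $1$ on either side. So $v_k(t)$ increases strictly as $k$ moves away from $0$. For $k>-1$, $v_k(t)$ tends to zero as $t\to0$ and as $t\to\infty$. The supremum is thus attained, and strictness passes to $V$. Finally, $v_0=0$ and $v_{-1}(t)=\frac14\tanh^2(t/2)$. ∎

## 5 V-shape for Any Number of Experts

For $n\ge4$, Theorem 1 describes the curve on $[0,3/n]$. For monotone aggregators, a different argument gives its shape on all of $[0,1]$.

**Theorem 2 (Moving toward Balance).** *Let $\boldsymbol\lambda$ have total degree $\Lambda$. Suppose that either*

- *(a) $\Lambda\ge1$ and $\boldsymbol\lambda'\ge\boldsymbol\lambda$ coordinatewise, or*
- *(b) $\Lambda\le1$ and $\boldsymbol\lambda'\le\boldsymbol\lambda$ coordinatewise.*

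*For every monotone aggregator $f'$ there is a monotone aggregator $f$ such that, in every structure and at every signal profile of positive probability,*

$$f(\mathbf x(\mathbf s,\boldsymbol\lambda))\ \text{ lies weakly between }\ f'(\mathbf x(\mathbf s,\boldsymbol\lambda'))\ \text{ and }\ p.$$

*Consequently, for every $n\ge2$, the curve $\lambda\mapsto R^\uparrow(\lambda,\dots,\lambda)$ is nonincreasing on $[0,1/n]$, nondecreasing on $[1/n,1]$, and zero only at $1/n$.*

With the reports held fixed, changing the unknown prior moves the old forecast and the posterior in opposite directions. The new aggregator outputs the level at which they cross.

*Proof.* Set $\epsilon=1$ in case (a) and $\epsilon=-1$ in case (b). Then $\boldsymbol\delta=\epsilon(\boldsymbol\lambda'-\boldsymbol\lambda)\ge0$ and $\epsilon k=|k|$.

Let $\mathbf z\in\mathbb R^n$ be the log-odds of the reports under $\boldsymbol\lambda$. For $u\in\mathbb R$, put

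$$a(u)=f'\big(\sigma(z_1+u\delta_1),\dots,\sigma(z_n+u\delta_n)\big),\qquad b(u)=\sigma(Z-|k|u),$$

and define

$$f(\mathbf x)=\sup_{u\in\mathbb R}\min\{a(u),b(u)\}.$$

Both $a(u)$ and $b(u)$ are nondecreasing in $\mathbf z$, so $f$ is monotone.

Let $m$ be the true prior log-odds and put $u_0=\epsilon m$. Then $a(u_0)=f'(\mathbf x(\mathbf s,\boldsymbol\lambda'))$ and $b(u_0)=p$. We have $a(u)\le a(u_0)$ for $u\le u_0$, and $b(u)\le b(u_0)$ for $u\ge u_0$. Therefore

$$\min\{a(u_0),b(u_0)\}\le f(\mathbf x)\le\max\{a(u_0),b(u_0)\}.$$

If a report is $0$ or $1$, our convention gives $f=p$. This proves the first assertion, and hence $R^\uparrow(\boldsymbol\lambda)\le R^\uparrow(\boldsymbol\lambda')$. The regret is zero at $\Lambda=1$ by Theorem 1 and positive elsewhere by Observation 2. ∎

Because the comparison is pointwise, the same monotonicity holds for the worst case over any subset of $\Theta$, and for the average over any distribution on $\Theta$.

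**Remark.** The single-trough theorem of [8] also extends to $n$ experts and arbitrary $f$, using their reparametrization. Fix the conditional signal distributions and $u\in\mathbb R$. For $a\in(0,1]$, take degrees $a\boldsymbol\lambda$ and prior $\sigma(u/a)$. The reports do not depend on $a$. The expected loss of $f$ is affine in the prior, the omniscient loss is concave in it, and the prior is monotone in $a$. Thus the relative loss is quasiconvex in $a$, and so is its supremum $R_{a\boldsymbol\lambda}(f)$.

## 6 Regret Analysis for Large Total Degree

For $\Lambda\ge1$, formula (2) gives $V(\Lambda)\le1/8$. The optimal regret eventually exceeds this level.

**Theorem 3 (Large Total Degree).** *There are absolute constants $C_1,C_2>0$ such that every profile with $\Lambda\ge3$ satisfies*

$$\frac14-C_1\frac{\ln\Lambda}{\Lambda}\le R^*(\boldsymbol\lambda)\le R^\uparrow(\boldsymbol\lambda)\le\frac14-C_2\frac{\ln\Lambda}{\Lambda}.$$

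*Proof of the upper bound.* Use the monotone aggregator $f=\sigma(Z/\Lambda)=\sigma(m+L/\Lambda)$, where $L=\operatorname{logit}p-m$. It lies between $\mu$ and $p$, so

$$(f-p)^2\le(p-\mu)^2-|p-\mu|\,|f-\mu|.$$

With $\nu=\mu(1-\mu)$, this gives

$$\mathbb E[(f-p)^2]\le\nu-\mathbb E\big[p(1-p)+|p-\mu|\,|f-\mu|\big].\tag{5}$$

Since $|(\ln\sigma')'|\le1$, we have $\sigma'(m+x)\ge\nu e^{-|x|}$. Hence

$$p(1-p)\ge\nu e^{-|L|},\qquad|p-\mu|\,|f-\mu|\ge\nu^2(1-e^{-|L|})(1-e^{-|L|/\Lambda}).$$

Use the first bound when $|L|\le\frac12\ln\Lambda$ and the second otherwise. The expectation on the right of (5) is then at least $\eta\nu^2$, where

$$\eta=\min\big\{\Lambda^{-1/2},\ (1-\Lambda^{-1/2})(1-\Lambda^{-1/(2\Lambda)})\big\}=\Omega(\ln\Lambda/\Lambda).$$

As $\eta\le1$ and $\nu\le1/4$, the relative loss is at most $\nu-\eta\nu^2\le\frac14-\frac\eta{16}$. ∎

*Proof of the lower bound.* Fix an integer $K\ge1$. For $|j|\le K$, structure $\theta_j$ has prior $\mu_j=\sigma(m_j)$, where $m_j=e^{(j+1)/K}-e^{j/K}$. Expert $i$ observes a Poisson variable $N_i$ with mean $\lambda_ie^{(j+\omega)/K}$.

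Her log-likelihood ratio is $N_i/K-\lambda_im_j$, so she reports $\sigma(N_i/K)$. The reports therefore have the same law in state $1$ of $\theta_j$ as in state $0$ of $\theta_{j+1}$.

Choose $\theta_j$ with probability $w_j^2$, where $w_j$ is proportional to $K-|j|$. For $-K\le j<K$, put $A_j=w_j^2\mu_j$ and $B_j=w_{j+1}^2(1-\mu_{j+1})$. These numbers sum to $1$. Every aggregator has expected square loss at least

$$\sum_j\frac{A_jB_j}{A_j+B_j}=\frac14-\sum_j\frac{(A_j-B_j)^2}{4(A_j+B_j)}\ge\frac14-\frac12\sum_j\big(\sqrt{A_j}-\sqrt{B_j}\big)^2.$$

Since $0<m_j\le e^2/K$,

$$\sqrt{A_j}-\sqrt{B_j}=\frac{w_j-w_{j+1}}{\sqrt2}+O\Big(\frac{w_j+w_{j+1}}K\Big).$$

Also $\sum_j(w_j-w_{j+1})^2\le3/K^2$. The loss is thus at least $\frac14-O(K^{-2})$.

For the omniscient forecast in $\theta_j$, the loss is

$$\mathbb E[p(1-p)]\le\sum_{\mathbf s}\sqrt{\Pr[\mathbf s\mid1]\Pr[\mathbf s\mid0]}=\exp\Big(-\frac\Lambda2e^{j/K}\big(e^{1/(2K)}-1\big)^2\Big)\le e^{-\Lambda/(8eK^2)}.$$

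For large $\Lambda$, take $K=\lfloor\sqrt{\Lambda/(8e\ln\Lambda)}\rfloor$. The omniscient loss is then at most $1/\Lambda$, and $K^{-2}=O(\ln\Lambda/\Lambda)$. Enlarging $C_1$ covers the remaining bounded range of $\Lambda$. ∎

## 7 Conclusion

Up to total degree three, the worst-case cost of an unknown base rate depends only on how many times the experts have counted it. This settles the optimal regret for two and three experts with arbitrary degrees.

Two questions remain open. We have not found the exact regret for $\Lambda>3$, and we do not claim that $3$ is the largest total degree for which (2) is tight. We also do not know whether monotone aggregators remain optimal for $\Lambda>3$. If they do, Theorem 2 gives the unrestricted V-shape for every $n\ge2$.

## Appendix A: Proof of Lemma 1

Put $h=(m'-m)/2$, $y=e^{-kh}$ and $q=1-p'$. Since $\operatorname{logit}p+\operatorname{logit}q=2kh$,

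$$|p-p'|=|pq-(1-p)(1-q)|=pq\,|1-y^2|.$$

Concavity of $\ln\sigma$ gives

$$pq\le\sigma(kh)^2=(1+y)^{-2},\qquad\mu(1-\mu')\le\sigma(-h)^2.$$

Using $(a+b)^2\ge4ab$, we obtain

$$\frac{(p-p')^2}{\big(\sqrt{p/\mu}+\sqrt{q/(1-\mu')}\big)^2}\le\frac{(pq)^{3/2}(1-y^2)^2\sqrt{\mu(1-\mu')}}4\le\frac{(1-y)^2\sigma(-h)}{4(1+y)}=v_k(h)\le c^2.\qquad∎$$

## Appendix B: Proof of Lemma 2

Lemma 1 covers $m\le0<m'$. The reflection $(m,m',Z)\mapsto(-m',-m,-Z)$ exchanges the states and reduces the other cases to $m<m'\le0$.

Put

$$h=\frac{m'-m}2,\quad w=e^{kh}\in(0,1),\quad X=\frac{p'}{1-p'},\quad W=(1+X)(1+Xw^2),$$

and let $a=\sqrt{p/\mu}$ and $a'=\sqrt{p'/\mu'}$. The odds of $p$ are $Xw^2$, so $p'-p=X(1-w^2)/W>0$. We must show that $(p'-p)^2\le c^2(a+a')^2$.

Substitution into (2) gives two identities:

$$\frac{(p'-p)^2}{a^2}=\frac{\mu}{\sigma(-2h)}\,K_1\,v_k(2h),\qquad K_1=\frac{4X(1+w^2)}{(1+X)^2(1+Xw^2)},\tag{6}$$

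$$\frac{(p'-p)^2}{4aa'}=\frac{\sqrt{\mu\mu'}}{\sigma(-h)}\,K_2\,v_k(h),\qquad K_2=\frac{X(1+w)^3}{W^{3/2}}.\tag{7}$$

Both $K_1$ and $K_2$ are at most $32/27$:

- If $X\ge1$, then $K_1\le1$. Also $W\ge X(1+w)^2$, so $K_2\le1$.
- If $X\le1$, then $(1+w^2)/(1+Xw^2)$ and $(1+w)^2/(1+Xw^2)$ are nondecreasing in $w\in(0,1]$. Setting $w=1$ bounds both $K_1$ and $K_2$ by $8X/(1+X)^3\le32/27$.

Since $m'\le0$, we also have $\mu\le\sigma(-2h)$ and $\mu'\le1/2$.

*Case $e^h\le11$.* From $p'>p$ and $\mu/\mu'\ge e^{-2h}$ we get $a'\ge a/11$. By (6),

$$\frac{(p'-p)^2}{(a+a')^2}\le\Big(\frac{11}{12}\Big)^2\frac{32}{27}\,c^2=\frac{242}{243}\,c^2.$$

*Case $e^h>11$.* Here

$$\frac{\sqrt{\mu\mu'}}{\sigma(-h)}\le\frac{1+e^h}{\sqrt{2(1+e^{2h})}}\le\frac{12}{11\sqrt2}<\frac{27}{32}.$$

By (7), $(p'-p)^2\le4aa'c^2\le(a+a')^2c^2$. ∎

## Appendix C: Proof of Lemma 3

The proposed functions satisfy $\ell_m(\mu)=1$ and $\ell_{-m}(1-p)=\ell_m(p)$. For $0\le m<0.47$, nonnegativity amounts to $1+e^m-5.5m\ge0$. The left side is decreasing on this range and exceeds $0.01$ at $m=0.47$. So the functions are budgets.

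We separate the two priors in (3) by a potential that does not depend on $k$. Define

$$\Psi(p)=4.75\,p-0.525\operatorname{logit}p,\qquad T(p,m)=\Psi(p)-1.05\,m.$$

We need three claims, which are proved after the main argument.

**Claim 1.** *For $0<k\le2$, we have $1/c\le2.65+4.2/k$.*

**Claim 2.** *For $1/3\le p<1$ and all $m$, we have $T(p,m)\le2.59+\sqrt{p/\sigma(m)}$.*

**Claim 3.** *For $0<p\le2/3$ and $m<0.47$, we have $T(p,m)\ge2.59-\sqrt{\ell_m(p)}$.*

Fix $m<m'$, so that $p>p'$. Lemma 1 covers the case $m\le-0.47$, $m'\ge0.47$. By the reflection of Appendix B, we may assume in all other cases that $m'<0.47$.

*Step 1: restricting the posteriors.* Consider

$$\rho(Z)=\frac{p-p'}{\sqrt{\ell_m(p)}+\sqrt{\ell_{m'}(p')}}.$$

The logarithmic derivative of the numerator in $Z$ is $1-p-p'$. A budget is a nonnegative combination of $p$ and $1-p$, whose logarithmic derivatives are $1-p$ and $-p$. So the logarithmic derivative of the denominator lies in $[-p/2,\,(1-p')/2]$. It follows that

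$$\frac{1-2p-p'}2\le(\ln\rho)'\le\frac{2-p-2p'}2.$$

Thus $\rho$ increases while $p\le1/3$ and decreases once $p'\ge2/3$. It suffices to prove (3) when $p\ge1/3$ and $p'\le2/3$.

*Step 2: removing $k$.* Let $D=\operatorname{logit}p-\operatorname{logit}p'=k(m'-m)$. We have $p-p'\le D/4$ and $1/k\ge1/2$. Claim 1 gives

$$\frac{p-p'}c\le(p-p')\Big[4.75+4.2\Big(\frac1k-\frac12\Big)\Big]\le4.75(p-p')+1.05\Big(\frac1k-\frac12\Big)D=T(p,m)-T(p',m').$$

*Step 3: bounding the potential.* We have $T(p,m)\le2.59+\sqrt{\ell_m(p)}$. For $m\le-0.47$ this is Claim 2. For $m>-0.47$, Claim 3 at $(1-p,-m)$ gives the stronger bound

$$T(p,m)=4.75-T(1-p,-m)\le2.16+\sqrt{\ell_m(p)}.$$

Claim 3 also gives $T(p',m')\ge2.59-\sqrt{\ell_{m'}(p')}$. Substituting both bounds into Step 2 proves (3). ∎

**Proof of Claim 1.** For each $t>0$, the inequality $c^2\ge v_k(t)$ reads

$$\frac kc\le B_t(k):=\frac{\sqrt{1+e^t}}t\,\phi(kt),\qquad\phi(x)=\frac{x\sqrt{1+e^x}}{\sinh(x/2)},\quad\phi(0)=2\sqrt2.$$

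We first show that $\phi$ is convex on $[0,\ln9]$. The function

$$H(y)=\coth y-\frac1y=\sum_{j\ge1}\frac{2y}{y^2+\pi^2j^2}$$

satisfies $H'(y)\le1/3$ and $H(y)\le y/3$ for $y\ge0$. On $[0,\ln9]$ we have $\sigma'(x)\ge0.09$. We also have $\sigma(x)\ge\frac12+\frac x6$ there, by concavity and a check at the endpoints. Hence

$$(\ln\phi)'=\frac{\sigma(x)-H(x/2)}2\ge\frac14,\qquad(\ln\phi)''=\frac{\sigma'(x)}2-\frac{H'(x/2)}4\ge0.045-\frac1{12}.$$

So $\phi''/\phi\ge\frac1{16}+0.045-\frac1{12}>0$.

In each row below, $kt\le\ln9$ throughout the range. By convexity, it suffices to compare $B_t(k)$ with $4.2+2.65k$ at the endpoints.

| Range of $k$ | $t$ | $B_t$ at the endpoints, rounded up | $4.2+2.65k$ at the endpoints |
|---|---|---|---|
| $[0,1/2]$ | $\ln9$ | 4.08, 5.48 | 4.2, 5.525 |
| $[1/2,3/2]$ | $\ln4$ | 5.48, 8.14 | 5.525, 8.175 |
| $[3/2,2]$ | $\ln3$ | 8.12, 9.49 | 8.175, 9.5 |

Thus $k/c\le4.2+2.65k$ on $(0,2]$. ∎

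**Proof of Claim 2.** Put $\tau=1.05$ and $r=\tau+\sqrt{\tau^2+p}$. The function $m\mapsto\sqrt{p(1+e^{-m})}+\tau m$ is convex. It is minimized at $e^{-m}=2\tau r/p$, where the square root equals $r$. So we must show that

$$J(p):=\Psi(p)-r+\tau\ln\frac{2\tau r}p\le2.59\qquad\text{on }[1/3,1).$$

Differentiation gives

$$J'(p)=4.75-\frac{0.525}{p(1-p)}-\frac\tau{2p}-\frac12\sqrt{(\tau/p)^2+(p^{-1/2})^2}.$$

Each subtracted term is convex; the last is a Euclidean norm of nonnegative convex functions. Hence $J'$ is concave. Direct evaluation gives

$$J'(0.79)>0.05,\qquad-0.05<J'(0.8)<0,\qquad J(1/3)<2.483,\qquad J(0.8)<2.5883.$$

We now use the concavity of $J'$ on three intervals.

- On $[0.8,1)$ we have $J'<0$, so $J\le J(0.8)$.
- On $[0.79,0.8]$ we have $J'>-0.05$, so $J\le J(0.8)+0.0005<2.59$.
- On $[1/3,0.79]$ the sign of $J'$ can only change from negative to positive, so $J\le\max\{J(1/3),J(0.79)\}<2.59$. ∎

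**Proof of Claim 3.** Put $U(p)=2.59-\Psi(p)$. We find a piecewise linear function $g$ on $[0,2/3]$ such that

$$U(p)\le g(p)\le\sqrt{\ell_m(p)}-1.05\,m\qquad\text{for all }m<0.47.\tag{8}$$

Its vertices $(p_j,g_j)$ are in the first two rows of the table. The other rows concern the quadratics

$$Q_j(m)=1-g_j^2+b_jm+0.24m^2,\qquad b_j=2.75-5.5p_j-2.1g_j.$$

| $p_j$ | $0$ | $0.06$ | $0.10$ | $0.16$ | $2/3$ |
|---|---|---|---|---|---|
| $g_j$ | $0.48$ | $0.88$ | $0.99$ | $0.98$ | $0.30$ |
| $b_j$ | $1.742$ | $0.572$ | $0.121$ | $-0.188$ | $-116/75$ |
| Lower bound for $Q_j$ on $[-0.47,0.47]$ | $0.003$ | $0.009$ | $0.004$ | $0.002$ | $0.2$ |

*The right inequality of (8).* Since $\sqrt{\ell_m(p)}$ is concave in $p$, it suffices to check the vertices.

For $m\le-0.47$ we have $\ell_m(p)\ge2.5p$, and each vertex satisfies $g_j\le\sqrt{2.5p_j}+1.05\cdot0.47$.

For $|m|<0.47$, the bound $\tanh x\ge x-x^3/3$ for $x\ge0$ gives

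$$5.5\,m\big(\mu-\tfrac12\big)=2.75\,m\tanh(m/2)\ge1.375\,m^2\Big(1-\frac{m^2}{12}\Big)\ge1.3425\,m^2.$$

Therefore $\ell_m(p_j)-(g_j+1.05m)^2\ge Q_j(m)>0$.

*The left inequality of (8).* On $(0,1/2]$, $U$ is concave and lies below its tangents. The next table lists four tangents, with both coefficients rounded up. Each line is at most $g$ at both ends of the stated edge, and hence along that edge.

| Edge | Point of tangency | Upper bound for $U$ on $(0,1/2]$ |
|---|---|---|
| $[0,0.06]$ | $1/21$ | $0.467+6.83p$ |
| $[0.06,0.10]$ | $1/13$ | $0.717+2.65p$ |
| $[0.10,0.16]$ | $1/8$ | $0.969+0.05p$ |
| $[0.16,2/3]$ | $1/5$ | $1.21-1.46p$ |

Thus $U\le g$ on $(0,1/2]$. On $[1/2,2/3]$, $U$ is decreasing, so $U\le U(1/2)=0.215<0.3\le g$. This proves (8). ∎
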